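# The Memory Needed to Learn Non-Deterministically Generated Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner must remember in order to learn, in the limit, to predict a non-deterministically generated string. The generator runs in polynomial time and keeps s(n) bits after its n-th answer. Both parties have a clock and free scratch space. For unbounded s of sufficiently slow growth (such as c log n with c < 1) and regularly growing m, we prove that m(s(n)) bits suffice to learn all such generators if and only if Σ m(j)/(2^j log j) diverges. Thus 2^s/s bits suffice and 2^s/(s(log s)^ε) bits do not, although s bits suffice for a predictor who is told the program at the outset. If generators may keep about log n + 32 log log n bits, every successful learner, when fed fair coin tosses, must infinitely often hold n − o(n) bits. The lower bounds are unconditional and apply to randomized and non-computable learners.

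**Keywords.** Prediction, learning in the limit, memory, compression, bounded storage

## 1. Introduction

Picture a linguist who puts one sentence after another to a native speaker and asks whether each is grammatical. The native knows some answers and settles the rest by tossing a coin, without saying which are which. His answers may depend on what he has said before; he may, for instance, stand by an earlier guess. Koppel (1991) showed that, given a bound on the native's running time, the linguist can learn him with probability 1. From some point on she always foresees whether the next answer will be a known yes, a known no, or a toss.

Koppel's algorithm divides the transcript into a program and a string of noise, and it rereads the whole transcript at every step. Solomonoff's (1978) predictor also uses the whole past. Natural learners keep no transcript, and the theory of language acquisition has long asked whether they need one (Wexler & Culicover, 1980). An experimenter faces the same question when she considers discarding her raw readings. One might expect that only the program matters and that the noise can be thrown away, particularly if the native himself remembers little.

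We show that the noise cannot be thrown away. When the linguist thinks of a new hypothesis, she needs to know what state that hypothetical native would now be in, and this depends on old guesses. She can follow some of the possible states. But as the native's memory grows, the possibilities that she is not following multiply. Our main theorem decides this race exactly, for slowly growing memory and under a regularity condition: against natives with s bits she needs about 2^s/s bits. Two further theorems treat natives with somewhat more than log n bits. Against them she must at times hold almost as many bits as the transcript contains, and we find the number of mistakes she pays for holding far fewer.

Our measure of memory is essentially the long-term memory of Freivalds, Kinber, and Smith (1995), who proved lower bounds for identifying deterministic functions. Raz (2016), Brown et al. (2021), and Srinivas et al. (2022) trade memory against sample size, accuracy, or regret. Our main lower bound allows unlimited data and any finite number of mistakes. Recent work also treats memory in deterministic prediction (Kosoy, 2026) and in language generation from positive examples (Flammarion et al., 2026; Kleinberg et al., 2026).

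The closest work in method is on fooling observers with bounded storage (Maurer, 1992; Nisan & Zuckerman, 1996; Lu, 2004). From it we take the idea of using a short secret key to draw further secret bits from public noise. Theorems 1 and 2 adapt that idea to a key which must outgrow the observer forever. The exact threshold requires a different construction, given in the Shuffle Theorem, and a matching algorithm.

Sections 2 and 3 give the definitions and results. Section 4 proves the main lower bound, and Section 5 gives the algorithm. Section 6 treats natives with logarithmic memory.

## 2. Formalizing the problem

The answers are bits y₁, y₂, …, and yⁿ denotes the first n of them. We write log for the logarithm to base 2. *Noise* is an infinite sequence of independent fair bits. The *distance* between two distributions is their total variation distance.

**Definition.** A *native with memory s* consists of an initial state q₀ and two functions p and τ, computable in time polynomial in n. After n answers his state is a string qₙ of s(n) bits. He answers yₙ₊₁ = 1 with the rational probability pₙ = p(n, qₙ), and moves to qₙ₊₁ = τ(n, qₙ, yₙ₊₁). Following Koppel, we call him a *non-deterministic bit generator* (NDBG) if p takes only the values 0, 1/2, and 1.

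All our functions s are O(log n) and computable in time polynomial in n. Formulas for s are read as 0 when n < 2. By attaching polynomial clocks to programs and replacing ill-formed outputs by defaults, we obtain an effective list z = 1, 2, … of the natives with memory s.

The state is determined by the program and the visible answers. Hence anyone who knows the program from the start can compute every pₙ while keeping s(n) bits. Any further memory is a cost of learning.

**Definition.** A *learner* holds a binary string Mₙ after n answers. From n and Mₙ she forms a forecast p̂ₙ ∈ [0,1]. From n, Mₙ, and yₙ₊₁ she forms Mₙ₊₁.

Only |Mₙ| is charged. The learners we construct are deterministic and computable. In the lower bounds the learner may use arbitrary functions and fresh private randomness at each step.

**Definition.** The function s is *slow* if it is non-decreasing, unbounded, and takes each sufficiently large value j at more than j2^{j+1} arguments. The times n with s(n) = j form *stage j*. A computable positive function m is *regular* if 3/2 ≤ m(j+1)/m(j) ≤ 2 for all sufficiently large j.

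For example, ⌊c log n⌋ is slow for rational 0 < c < 1, and 2^j/j is regular.

## 3. Learning

**Definition.** A learner *learns* a native if p̂ₙ − pₙ → 0 with probability 1. Against an NDBG she makes a *mistake* whenever p̂ₙ, rounded to the nearest of 0, 1/2, 1, differs from pₙ.

A learner who learns an NDBG makes finitely many mistakes with probability 1, which is Koppel's criterion. The positive half of our main result covers arbitrary natives, and the negative half needs only NDBGs.

**Main Theorem.** *Let s be slow and m regular, and consider the series*

$$\sum_{j\ge 2}\frac{m(j)}{2^j\log j}.\tag{1}$$

*(a) If (1) diverges, there is a deterministic computable learner who learns every native with memory s and has |Mₙ| ≤ m(s(n)) on every input.*

*(b) Suppose that (1) converges, and that a learner makes finitely many mistakes with probability 1 on each NDBG with memory s. Then, when she is fed noise, lim sup |Mₙ|/m(s(n)) = ∞ with probability 1.*

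Noise is itself the output of an NDBG. So (b) also excludes bounds whose constants, or starting times, depend on the native and on the run.

**Theorem 1.** *Let s(n) = ⌈log n⌉ + 32⌈log log n⌉. If a learner makes finitely many mistakes with probability 1 on each NDBG with memory s, then on noise lim sup |Mₙ|/n ≥ 1 with probability 1. Conversely, n bits suffice to learn all natives with memory s.*

**Theorem 2.** *Let s(n) = 32⌈log n⌉, and let 0 < α < 1 be rational.*

*(a) Some computable learner with |Mₙ| ≤ n^α makes O(n^{1−α} log n) mistakes in the first n steps, with probability 1, on each NDBG with memory s.*

*(b) For every learner with |Mₙ| ≤ n^α on all inputs and every η > 0, there is an NDBG with memory s on which, with probability at least 1 − η, she makes Ω(n^{1−α} log n) mistakes in the first n steps for all sufficiently large n.*

## 4. Compression

We now show what a learner loses by compressing the past. The hard natives all have the following form.

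**Definition.** A *schedule* divides the answers, from some time on, into consecutive rounds of prescribed lengths. Before the first round the native only tosses coins. He enters round i holding a *key* of dᵢ bits. He then gives a prescribed number of answers by coin toss, updating his state as he goes, and ends with a string of dᵢ₊₁ + rᵢ bits, where rᵢ ≥ 1. He *announces* the last rᵢ bits as his next answers and keeps the others as the next key.

The first key is written into the program, so a schedule describes finitely many NDBGs.

Fix a learner. Start a round with a uniform key and any possible value of her memory, and consider the pair (native's string, learner's memory) at the end of the tossing. The round has *defect at most ε* if this pair is always within distance ε of the pair obtained by replacing the native's string with an independent uniform string.

A *miss* is an announcement position at which her rounded forecast differs from the answer. The *record* of a run lists her misses and her memory at all boundaries of rounds. The positions are prescribed, so the record is also defined when she is fed noise.

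**Lemma 1.** *If the first key is uniform and round i has defect at most εᵢ, then the distribution of the record is within Σεᵢ of its distribution on noise.*

*Proof.* We show by induction that the record through round i, together with the next key, is within ε₁ + ⋯ + εᵢ of the record on noise together with an independent uniform key. For i = 0 the two distributions are equal.

Apply round i + 1 to both distributions. This does not increase their distance. In the second distribution the key is uniform given the record, and the round depends on the record only through the last memory value. At a cost of εᵢ₊₁ we may therefore replace the native's string, at the end of the tossing, by an independent uniform string. The announcements then become noise, and the next key is independent and uniform. This completes the induction.

Finally, the distance between the distributions of infinite records is the supremum of the distances for their initial parts. QED

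**Lemma 2.** *Let 𝒞 be a class of NDBGs and S a function. Suppose that for every n₀ and η > 0 there is a schedule such that*

1. *it begins after time n₀ and its natives lie in 𝒞, and*
2. *its defects sum to at most η against every learner with at most 2^{S(n)+1} memory values at each time n ≥ n₀.*

*If a learner makes finitely many mistakes with probability 1 on each member of 𝒞, then on noise she has |Mₙ| > S(n) infinitely often with probability 1.*

*Proof.* Otherwise there are n₀ and η > 0 such that, on noise, with probability at least 2η we have |Mₙ| ≤ S(n) for all n ≥ n₀. Modify the learner so that she enters a permanent overflow state at the first violation from n₀ on. She then has at most 2^{S(n)+1} memory values at these times.

Take the schedule for n₀ and η. On noise each announcement position is missed with conditional probability at least 1/2, so infinitely many are missed with probability 1. The event "no overflow and infinitely many misses" thus has probability at least 2η on noise.

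This event is determined by the record. By Lemma 1 it has probability at least η for a uniform first key, and hence for some particular key. On this event the modified learner behaves as the original one, and each miss is a mistake. This contradicts the assumption. QED

It remains to design a round with very small defect that wastes none of the native's memory.

**Definition.** A *shuffle* of V = {0,1}^j is the following random permutation. Take the j coordinates in turn. For each of the 2^{j−1} pairs of strings differing only in that coordinate, toss a coin and exchange the two strings if it shows 1.

A native can apply a shuffle to his own state during j2^{j−1} answers with no additional memory. The clock tells him which pair the present toss concerns.

**Shuffle Theorem.** *Let the native's state be a uniform string of j − 2 bits followed by 00, and let him apply four independent shuffles to it. Suppose that the learner starts from a fixed memory value, sees all the tosses, and has at most B ≥ 2 memory values at the end of each shuffle. Put σ = 2^{1−j} ln B, and suppose σ ≤ 1/2. Then the final state and memory are within distance*

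$$O\!\left(\frac{\sigma}{\ln(1/\sigma)}\right)+\frac4B$$

*of an independent uniform state and the same memory. The implied constant is absolute.*

For comparison, one use of a seeded extractor has error at least of order √σ (Radhakrishnan & Ta-Shma, 2000), which is too large to give (1).

*Proof.* For functions on V, let ū be the average of u, let ‖u‖ be the average of |u|, and let ⟨u,t⟩ be the average of ut. Let π be a shuffle. We first show that for every A ⊆ V and every h ≥ 0,

$$\mathbb E\prod_{q\in A}h(\pi q)\le \bar h^{\,|A|}.\tag{2}$$

This is a case of the comparison between exclusion processes and independent particles (Liggett, 1985), and it has a short direct proof.

Condition on all tosses but the last, which concerns a pair {a,b}. If the current image of A contains neither point, or exactly one, averaging over the last toss is the same as replacing h(a) and h(b) by their mean. If it contains both, this replacement can only increase the product, since h(a)h(b) ≤ ((h(a)+h(b))/2)². Continue backwards through the tosses. At the end h has been averaged along every coordinate and equals the constant h̄. This proves (2).

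Now let E be an event of probability at least exp(−σ2^j), depending on the tosses and possibly on other randomness. Define

$$Tu=\mathbb E[\,u\circ\pi^{-1}\mid E\,].$$

The linear map T preserves averages and increases neither ‖u‖ nor max |u|. Put ψ(λ) = e^λ − 1 − λ.

*Claim.* If |u| ≤ a, if t takes values in {−1,0,1}, and if λ > 0, then

$$\langle Tu,t\rangle\le \bar u\,\bar t+\frac{2a\sigma}{\lambda}+\frac{\psi(\lambda)}{\lambda}\,\|u\|\,\|t\|.\tag{3}$$

*Proof of Claim.* The average of e^{λt} is at most 1 + λt̄ + ψ(λ)‖t‖. For A ⊆ V put X = Σ_{q∈A} t(πq). By (2),

$$\ln\mathbb E e^{\lambda X}\le |A|\,(\lambda\bar t+\psi(\lambda)\|t\|).$$

Jensen's inequality gives λ𝔼[X | E] ≤ ln 𝔼e^{λX} + σ2^j. Dividing by λ2^j, we get

$$\langle T1_A,t\rangle\le \|1_A\|\,\bar t+\frac{\sigma}{\lambda}+\frac{\psi(\lambda)}{\lambda}\|1_A\|\,\|t\|.$$

Apply this to A = {u > x} with t, and to A = {u < −x} with −t. Adding, and integrating over 0 < x < a, proves the Claim.

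We reveal the learner's memory after each of the four shuffles. Call a value *rare* if its probability, given the values revealed earlier, is below B^{−2} = exp(−σ2^j). A rare value occurs with probability at most 4/B. Fix four successive values of which none is rare.

Let ρᵢ be the density of the native's state after i shuffles, relative to the uniform distribution and given the first i values. Put uᵢ = (ρᵢ − 1)/4. Given the earlier values, the state before a shuffle is independent of the new tosses and of the learner's next memory value. Hence uᵢ = Tᵢuᵢ₋₁, where Tᵢ is a map of the kind just considered. Since 0 ≤ ρ₀ ≤ 4, every uᵢ satisfies |uᵢ| ≤ 1 and has average 0.

We use ψ(λ) ≤ e^λ, and ψ(λ) ≤ λ² for λ ≤ 1.

*First and second shuffles.* Apply (3) with a = 1, t = sign u₁, and λ = σ^{1/2}. This gives ‖u₁‖ ≤ 3σ^{1/2}. Apply it again with t = sign u₂ and λ = σ^{1/4}. This gives

$$\|u_3\|\le\|u_2\|\le5\sigma^{3/4}.$$

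*Third shuffle.* Write u₃ = v + w, where v equals u₃ at the points with |u₃| > σ^{3/8} and is 0 elsewhere. Let t = sign v. By Markov's inequality ‖t‖ ≤ 5σ^{3/8}. Applying (3) to u₂ with λ = (1/8) ln(1/σ), we get

$$\|v\|=\langle T_3u_2,t\rangle\le\frac{2\sigma+25e^{\lambda}\sigma^{9/8}}{\lambda}=\frac{216\,\sigma}{\ln(1/\sigma)}.$$

*Fourth shuffle.* We have |w| ≤ σ^{3/8}, ‖w‖ ≤ 5σ^{3/4}, and |w̄| = |v̄| ≤ ‖v‖. Applying (3) to w with t = sign T₄w and λ = σ^{5/16} gives ‖T₄w‖ ≤ ‖v‖ + 7σ^{17/16}. Therefore

$$\|u_4\|\le2\|v\|+7\sigma^{17/16}=O\big(\sigma/\ln(1/\sigma)\big).$$

Given the four values, the final state is at distance 2‖u₄‖ from uniform. Averaging over the values, and then discarding the first three, proves the theorem. QED

*Proof of Main Theorem (b).* Fix a positive integer C and put S(n) = Cm(s(n)). Use one round for each sufficiently late stage j. The native enters with a key of j − 2 bits and appends 00. He spends any surplus answers on tosses that he ignores, performs four shuffles, and announces the last bit of his state. This leaves a key of (j+1) − 2 bits. The round fits into the stage because s is slow, and the native has memory s.

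The Shuffle Theorem applies with Bⱼ = 2^{Cm(j)+1}, so that σⱼ = Θ(m(j)/2^j). The terms of (1) are eventually non-increasing and summable, and hence are O(1/j). Thus σⱼ = O((log j)/j), and ln(1/σⱼ) ≥ (ln j)/2 for large j. The defect of round j is therefore at most

$$O\!\left(\frac{m(j)}{2^j\log j}\right)+\frac4{B_j}.$$

Both terms are summable, the second because m grows geometrically. By starting late we make the sum as small as we please. Lemma 2 shows that on noise |Mₙ| > Cm(s(n)) infinitely often with probability 1. This holds for every C. QED

## 5. The algorithm

The algorithm has two parts. One obtains candidates for the native's present state, and the other chooses among them. We describe the second part first.

**Definition.** A *contestant* is a program together with a present state, which is updated using the actual answers. It is *true* if both the program and the state are those of the actual native.

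A true contestant remains true. Contestants enter at times determined by the past and are numbered in order of entry. The learner forecasts as the lowest-numbered contestant not yet removed, and forecasts 1/2 if there is none.

Contestants are removed by calibration tests, in the spirit of Dawid (1985). For all distinct contestants k, l and all integers 0 ≤ i < r, a *trial* (k,l,r,i) is started at some time after both have entered. It counts the steps at which both are still present, k forecasts at most i/r, and l forecasts at least (i+1)/r. It ends when the count reaches

$$N=2r^2(k+l+r).$$

It then removes k if the fraction of 1's among the counted answers is at least (i+½)/r, and otherwise removes l.

**Lemma 3.** *If with probability 1 infinitely many true contestants enter, the learner learns the native.*

*Proof.* By the Azuma–Hoeffding inequality, a trial removes a true contestant with probability at most 2exp(−N/(2r²)) = 2e^{−(k+l+r)}. These bounds have a finite sum over all trials. By the Borel–Cantelli lemma only finitely many true contestants are removed, so some true contestant l stays forever.

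Let k be the lowest-numbered contestant that stays forever. The learner eventually follows k. If the forecasts of k and l differed by at least 2/r infinitely often, some trial (k,l,r,i) or (l,k,r,i) would end and remove one of them. Hence their difference tends to 0. QED

If a native never guesses, or if his state does not depend on his answers, then his state can be recomputed from n. True contestants can then be entered at will. Any computable, non-decreasing, unbounded memory therefore suffices to learn all such natives. In general the state has to be caught, and we do this as follows.

*Proof of Main Theorem (a).* The learner keeps nothing before a sufficiently late stage j₀. For i ≥ j₀ compute an integer aᵢ with

$$\frac{m(i)}{80\log i}\le a_i\le\frac{m(i)}{40\log i},$$

and replace it by 0 if aᵢ < 2^i/i². Since m(i) = O(2^i), we have aᵢ ≤ 2^i. The discarded values of aᵢ/2^i have a finite sum, so Σaᵢ/2^i still diverges.

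Divide the stages from j₀ on into consecutive finite *groups*, so that the sum of aᵢ/2^i over the g-th group is at least g. Assign a program z(g) to the g-th group, computably, with every program assigned infinitely often.

At the start of stage i in group g, the learner chooses a set Aᵢ of aᵢ states. For each state q she computes the probability that the native z(g), run from time 0,

1. is in state q at the start of stage i, and
2. was outside A_h at the start of each earlier stage h of this group.

She takes the aᵢ states with the largest probabilities, breaking ties lexicographically. This is a finite computation with rational numbers, and it uses no data.

From then on she maintains the image of Aᵢ under the transitions of z(g) along the actual answers. We call this image *cohort i*. It is stored as an unordered set. At the start of stage 2^{i+1} its members enter as contestants with program z(g). At the start of stage j she also starts all trials among the entered contestants that have r ≤ j and have not yet been started.

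*Correctness.* Suppose that z(g) is the actual native. The set Aᵢ covers at least a fraction aᵢ/2^i of the probability not covered earlier in the group. So the native escapes all the sets of group g with probability at most

$$\prod_i(1-a_i/2^i)\le e^{-g}.$$

With probability 1 he is therefore caught in infinitely many groups. Each of them later supplies a true contestant, and Lemma 3 applies.

*Memory.* In stage j, cohort i is a subset of {0,1}^j with at most aᵢ elements. If aᵢ > 0, there are at most (e2^j/aᵢ)^{aᵢ} such subsets. Since aᵢ ≥ 2^i/i², the cohort has a fixed-length code of at most

$$a_i(j-i+2\log i+2)+1\le\frac{m(i)(j-i+4)}{40}+1$$

bits. Regularity gives m(i) ≤ (2/3)^{j−i}m(j). Since Σ_{r≥0}(r+4)(2/3)^r = 18, all the cohorts together take at most 0.45m(j) + j bits.

At most j contestants have entered by stage j, because the sum of 2^i over all i with 2^{i+1} ≤ j is at most j. There are at most j⁴ trials, each with counters of O(log j) bits. The contestants and trials thus take O(j⁵) bits. As m grows geometrically, the total is at most m(j) for all j ≥ j₀, provided j₀ is large enough. QED

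## 6. Examples

*Example 1.* Let s(n) = ⌊c log n⌋, with c rational and 0 < c < 1. Taking m(j) proportional to 2^j/j shows that any positive constant times n^c/log n bits suffices. Taking m(j) = 2^j/(j(log j)^ε) shows that O(n^c/(log n (log log n)^ε)) bits do not suffice for any ε > 0.

A native with more than log n bits has no time to shuffle all his states. In the next two examples he hashes the tosses instead.

We use small-bias sets (Naor & Naor, 1993; Alon et al., 1992). For any L and 0 < β < 1/2 one can list, in time polynomial in L/β, O(L/β³) vectors in 𝔽₂^L such that, for each non-zero linear form f, the average of (−1)^f over the list has absolute value at most β. Take such a list for β/2 and index it cyclically by d-bit keys. This gives a map G on keys with bias at most β, provided that

$$2^d\ge C_0L/\beta^4\tag{4}$$

for a suitable absolute constant C₀.

Let L = bℓ, and regard G(q) as a b × ℓ matrix. A native with key q can compute G(q)X while making ℓ tosses X, keeping only q and b running parities. The following is a standard form of the leftover hash lemma.

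**Lemma 4.** *Let q be uniform. Let the learner start from a fixed memory value and read X, and suppose that her memory M then has at most B values. Then (q, G(q)X, M) is within distance*

$$\tfrac12\sqrt{2^b(\beta+B2^{-\ell})}$$

*of an independent uniform string of d + b bits together with M.*

*Proof.* The key is independent of (X,M). Given M, let X′ be an independent copy of X. For each value μ we have Pr(X = X′ | M = μ) ≤ 2^{−ℓ}/Pr(M = μ). Hence Pr(X = X′) ≤ B2^{−ℓ}.

For non-zero v ∈ 𝔽₂^b and X ≠ X′, the expression vᵀG(q)(X+X′) is a non-zero linear form in G(q). Therefore

$$\mathbb E\Big[\mathbb E\big[(-1)^{v^TG(q)X}\mid q,M\big]^2\Big]=\mathbb E(-1)^{v^TG(q)(X+X')}\le\beta+B2^{-\ell}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, the distance of a distribution on 𝔽₂^b from uniform is at most half the square root of the sum of its squared biases over non-zero v. Averaging over (q,M) gives the result. QED

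*Example 2 (proof of Theorem 1).* For large j, let round j consist of answers j! + 1 through (j+1)!. The key has dⱼ = ⌈log j! + 30 log j⌉ bits. The native makes ℓ = (j+1)! − j! − 1 tosses and hashes them to

$$b=d_{j+1}-d_j+1\le\log j+3$$

bits, using β = j^{−5}. He announces one of these bits and appends the rest to the key.

Condition (4) holds for large j, and the running time is polynomial in n. During the round n ≥ j! and j ≤ log n. So the native needs at most log n + 31 log log n + 4 ≤ s(n) bits.

Fix a rational 0 < ε < 1 and put S(n) = (1−ε)n. Then B ≤ 2^{(1−ε)(j+1)!+1}, so B2^{−ℓ} ≤ j^{−5} for large j. By Lemma 4 the defect is at most 2j^{−2}, which is summable. Lemma 2 shows that on noise |Mₙ| > (1−ε)n infinitely often with probability 1. Now let ε tend to 0.

For the converse the learner stores yⁿ. From it she can replay a contest in which every program enters infinitely often, each time in the state that the earlier answers dictate. Lemma 3 applies. QED

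*Example 3 (proof of Theorem 2).* Call answers 2^j + 1 through 2^{j+1} *epoch j*.

For (b), divide each sufficiently late epoch into rounds of length R = 2^{⌈αj⌉+3}. The key has 30j bits. In each round the native makes ℓ = R − j tosses, hashes them to j bits using β = 2^{−5j}, and announces those bits. In the last round of the epoch he hashes to j + 30 bits and appends the extra 30 to the key. For large j, condition (4) holds and he needs at most 31j + 30 ≤ s(n) bits.

The learner has at most R/4 bits during the epoch, so B2^{−ℓ} ≤ β for large j. Each round has defect O(2^{−2j}), and the epoch has at most 2^j rounds. By starting late we make the total defect at most η.

Epoch j has at least j2^{(1−α)j}/16 announcement positions. On noise, the Azuma–Hoeffding inequality and the Borel–Cantelli lemma show that, with probability 1, at least a third of these positions are missed in every sufficiently late epoch. By Lemma 1 the same event has probability at least 1 − η for some first key. Counting the misses in the last complete epoch before time n proves (b).

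For (a) we use a short window, as in Sharan et al. (2018). Divide epoch j into blocks of length 2^{⌊αj⌋}, and store only the answers of the current block. In a block that begins after t answers, forecast by a Bayesian mixture. It gives weight 1/2 to noise and divides the other half equally among all pairs of a program z ≤ t and a state of s(t) bits.

Let ν be the measure defined by these forecasts, and let P be the law of the actual NDBG. In every sufficiently late block the true pair has weight t^{−O(1)}. There are O(n^{1−α}) blocks up to time n. Hence

$$\log\frac{P(y^n)}{\nu(y^n)}\le O(n^{1-\alpha}\log n).\tag{5}$$

At a mistake we have |p̂ − p| ≥ 1/4, and always

$$\sqrt{p\hat p}+\sqrt{(1-p)(1-\hat p)}\le\sqrt{1-(p-\hat p)^2}.$$

Let Wₙ be the number of mistakes in the first n steps. It follows that (16/15)^{Wₙ/2}(ν(yⁿ)/P(yⁿ))^{1/2} is a non-negative supermartingale under P. It is therefore bounded with probability 1, and (5) gives (a). QED

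## 7. Conclusion

The results show three features of learning from a source that tosses coins.

*Noise has to be kept for the sake of hypotheses not yet considered.* A learner who has correctly decided that her data are noise must go on storing information about them. If she stores too little, some other native can pass for noise forever.

*Learning can need exponentially more memory than predicting.* A predictor who knows the native needs s bits. For slow s a learner needs about 2^s/s bits, and neither computing power nor patience reduces this.

*The large memory is needed only from time to time.* The groups in Section 5 may be separated by long idle stretches, during which the memory falls to a polynomial in s. So the upper limit in Main Theorem (b) cannot be replaced by a lower limit.

Slow functions reach up to about log n − log log n, while Theorem 1 begins at about log n + 32 log log n. We have not found the exact threshold between these two. Beyond them lies a finer question.

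**Problem:** For natives with c log n bits, where c > 1, how large can the saving n − |Mₙ| be kept at all large times? In particular, is the answer n^{1/c+o(1)}?

## References

Alon, N., Bruck, J., Naor, J., Naor, M., & Roth, R. (1992). Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. on Inf. Th.*, *38*, 509–516.

Brown, G., Bun, M., Feldman, V., Smith, A., & Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *Proc. 53rd STOC.*

Dawid, A.P. (1985). Calibration-based empirical probability. *Annals of Statistics*, *13*, 1251–1274.

Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., & Svensson, O. (2026). Space-efficient language generation in the limit. arXiv:2606.25777.

Freivalds, R., Kinber, E., & Smith, C.H. (1995). On the impact of forgetting on learning machines. *JACM*, *42*, 1146–1168.

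Kleinberg, J., Mehrotra, A., Saberi, A., & Velegkas, G. (2026). On language generation in the limit with bounded memory. arXiv:2605.30324.

Koppel, M. (1991). Learning to predict non-deterministically generated strings. *Machine Learning*, *7*, 85–99.

Kosoy, V. (2026). Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852.

Liggett, T.M. (1985). *Interacting particle systems.* New York: Springer.

Lu, C.-J. (2004). Encryption against storage-bounded adversaries from on-line strong extractors. *J. Cryptology*, *17*, 27–42.

Maurer, U. (1992). Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, *5*, 53–66.

Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.*, *22*, 838–856.

Nisan, N., & Zuckerman, D. (1996). Randomness is linear in space. *J. Comp. Syst. Sci.*, *52*, 43–52.

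Radhakrishnan, J., & Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, *13*, 2–24.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *Proc. 57th FOCS.*

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *Proc. 50th STOC.*

Solomonoff, R.J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Trans. on Inf. Th.*, *24*, 422–432.

Srinivas, V., Woodruff, D.P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. *Proc. 54th STOC.*

Wexler, K., & Culicover, P. (1980). *Formal principles of language acquisition.* Cambridge, MA: MIT Press.
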